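# Solvable Moment Classes and Near-Optimal Sample Size for Every Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** We approximate the expectation of a random variable from i.i.d. samples, with absolute error $\varepsilon$ and failure probability $\delta\le 1/20$. Kunsch, Novak and Rudolf solved this problem on the cones $\|Y-\mathbb EY\|_q\le K\|Y-\mathbb EY\|_p$. We treat every class given by a Borel condition on the mean and either finitely many generalized moments or finitely many central $L_p$-norms. Such a class is solvable if and only if the mean is continuous on it in total variation. A single algorithm then has expected sample size at most $C(1+\log\log(n^*+3)/\log\delta^{-1})\,n^*$ on every input, where $n^*$ is the least cost that any correct algorithm has on that input. The constant depends only on the number of moments, or on the exponents of the norms.

For $q<\infty$ we show that, even on the cones, the iterated logarithm cannot be removed uniformly in $K$.

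## 1 Introduction

The task is to approximate the expectation of a real random variable $Y$ from independent copies of $Y$. With $Y=f(X)$ this covers Monte Carlo integration. We identify $Y$ with its law $P$ and write $Pf=\int f\,dP$ and $\mu(P)=\mathbb EY$.

An algorithm may be randomized and may choose its sample size adaptively. It is *$(\varepsilon,\delta)$-approximating* on a class $\mathcal Y$ if, for each $P\in\mathcal Y$, it stops almost surely and its output is within $\varepsilon$ of $\mu(P)$ with probability at least $1-\delta$. The class is *solvable* if such algorithms exist for all $\varepsilon,\delta>0$. The cost $\bar n(A,P)$ is the expected number of samples. Arithmetic is not counted, and algorithms need only be universally measurable. Throughout,
$$0<\delta\le 1/20,\qquad L:=\log\delta^{-1},\qquad \lambda:=1/L .$$

Kunsch, Novak and Rudolf [KNR19] studied the cones
$$\mathcal Y_{p,q,K}=\{Y\in L_q:\ \|Y-\mathbb EY\|_q\le K\|Y-\mathbb EY\|_p\},\qquad 1\le p<q\le\infty .$$
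Their main theorem provides an algorithm of cost at most
$$C_q\,K^{pq/(q-p)}\Big(1+\big(\|Y-\mathbb EY\|_1/\varepsilon\big)^{\max\{q/(q-1),\,2\}}\Big)L .\tag{1}$$
Their lower bounds concern the cheapest input of the cone and the most expensive input of a ball. They ask whether one algorithm can come close, on each particular input, to
$$n^*(P):=\inf\{\bar n(A,P):\ A\text{ is }(\varepsilon,\delta)\text{-approximating on }\mathcal Y\}.$$

We answer this question for the cones and for arbitrary conditions on finitely many moments. Let $\theta(P)=(\mu(P),\theta_1(P),\dots,\theta_d(P))$, where either

- **(G)** $\theta_i(P)=P\psi_i$ with Borel functions $\psi_i:\mathbb R\to\mathbb R$, or
- **(C)** $\theta_i(P)=\|Y-\mathbb EY\|_{p_i}$ with $p_i\in[1,\infty]$.

A *moment class* is the set of all laws for which $\theta(P)$ exists and lies in a given Borel set $S\subset\mathbb R^{d+1}$. The set $S$ need not be convex, closed or bounded. The cones are of type (C).

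For laws $P,Q$ with densities $a,b$ with respect to $\nu=P+Q$, put
$$h(P,Q):=1-\int a^{1-\lambda}b^{\lambda}\,d\nu ,$$
$$N(P):=\sup\Big\{\frac1{\max_{i}h(P,Q_i)}:\ Q_1,Q_2\in\mathcal Y,\ |\mu(Q_1)-\mu(Q_2)|>2\varepsilon\Big\}.\tag{2}$$
In all cost bounds we assume that such a pair $Q_1,Q_2$ exists, since otherwise no samples are needed. Then $N(P)\ge1$. We prove the following.

- If a moment class admits any $(\varepsilon,\delta)$-approximating algorithm, then our algorithm $A$ is one, and for every $P\in\mathcal Y$
$$\frac{N(P)}{70}\le n^*(P)\le\bar n(A,P)\le C\,M\Big(\log M+\frac{\log\log(eN(P))}{L}\Big)N(P).\tag{3}$$
Here $C$ is absolute, $M=d+3$ in case (G), and $M$ depends only on $p_1,\dots,p_d$ in case (C). See Theorems 2.8 and 3.2.
- A moment class is solvable if and only if $\mu$ is continuous on it in total variation (Corollary 3.3).
- On every cone $\mathcal Y_{p,q,K}$ with $K\ge1$, one algorithm satisfies (1), with $C_q$ doubled, and also
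$$\bar n(A,P)\le C_{p,q}\Big(1+\frac{\log\log(n^*(P)+3)}{L}\Big)n^*(P).\tag{4}$$
The comparison is made at the same $K$, $\varepsilon$ and $\delta$ (Corollary 2.9).
- For all $1\le p<q<\infty$, the factor in (4) has the best order that is possible uniformly in $K$ (Theorem 3.4).

The gain over (1) can be a power of $\varepsilon$. For $q<2$ the bound (1) has order $\varepsilon^{-q/(q-1)}$. On a fixed bounded input on the boundary of the cone, our cost at fixed $\delta$ is $O(\varepsilon^{-2}\log\log\varepsilon^{-1})$.

The lower bound in (3) also holds for general randomized integration methods on $[0,1)$, if their cost is maximized over the integrands with law $P$ (Section 3.3).

#### Historical remarks

Guaranteed sampling on the cone with $p=2$, $q=4$ goes back to Hickernell et al. [HJLO13]. For bounded variables, algorithms that are optimal on each input were given by Dagum et al. [DKLR00] and Narayanan et al. [NRTT24]. The latter also found an unavoidable iterated logarithm for quantiles. That phenomenon was discovered by Farrell [Fa64] for one-sided tests. Continuity has long been known to be necessary for solvability [BS56, Si63].

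The quantity (2) is a local relative of the Hellinger modulus of Donoho and Liu [DL91]. Pensia, Jog and Loh [PJL24] used divergences like $h$ for binary tests with unequal errors. For translates of convex moment classes, van Parys and Zwart [PZ26] attain the worst-case two-point exponent. In other location models, two-point bounds can be unattainable [CV25]. A local optimality notion at fixed sample size is studied in [DLSV23], and asymptotically optimal sequential procedures under moment constraints in [AJG20, ARR25]. To our knowledge, no bound like (3), non-asymptotic and uniform over all sets $S$, was known.

We borrow the sample splitting of [WRB20] and the dual description of tests for moment constraints [AJG20, LRR25]. We also use the ratio inequalities of [GK06] and a variant of the star number of [HY15].

#### Outlook

We do not determine the best dependence on $d$, and $M$ is not explicit in case (C). Theorem 3.4 uses $K$ close to $1$, so it does not show that the iterated logarithm is needed for a fixed $K$. Our algorithm examines all laws of the class, and we leave its efficient implementation open.

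## 2 An elimination algorithm and its analysis

### 2.1 Description of the algorithm

Fix a moment class $\mathcal Y$. For a function $f$ and a set $B$, let $f_B$ equal $f$ on $B$ and $+\infty$ elsewhere. We use the following test functions.

- In case (G), $\mathcal F:=\operatorname{span}\{1,y,\psi_1,\dots,\psi_d\}$.
- In case (C), let $V_m:=\operatorname{span}\{1,\,y,\,|y-m|^{p_i}\ (p_i<\infty)\}$. Then $\mathcal F$ consists of all $f_B$ with $m\in\mathbb R$, $f\in V_m$, and $B$ a compact interval or $\mathbb R$.

Let $\mathcal F_0$ be the countable subfamily with rational parameters. Each member of $\mathcal F$ is a pointwise limit of members of $\mathcal F_0$.

Define a continuous nondecreasing map on $[-\infty,\infty]$ by
$$G(x):=\min\{x,1/\delta\}\quad(x\ge\tfrac12),\qquad G(x):=\max\Big\{\frac1{4(1-x)},\delta\Big\}\quad(x\le\tfrac12),$$
and enumerate $\mathcal G:=\{G\circ f:f\in\mathcal F_0\}$. For laws $R,Q$ define the *score* $\Gamma$ and a penalty $w$ by
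$$\Gamma(R,Q,g):=R\log g+1-Qg,\qquad w(x):=\log\frac{1+x}{2\sqrt x}\ge0 .$$
They are related by
$$\Gamma\big(R,Q,\tfrac{1+g}2\big)=\tfrac12\Gamma(R,Q,g)+Rw(g).\tag{5}$$

**Algorithm 2.1.** In stage $j=1,2,\dots$ put $n=2^j$ and proceed as follows.

1. Draw two fresh samples of size $n$, with empirical laws $P_n$ and $P_n'$.
2. For each $Q\in\mathcal Y$, let $g_Q$ be the first element of $\mathcal G$ with $\Gamma(P_n,Q,g_Q)\ge\sup_{g\in\mathcal G}\Gamma(P_n,Q,g)-1/n$.
3. Reject $Q$ if $n\,\Gamma\big(P_n',Q,\frac{1+g_Q}2\big)\ge\log\big(2j(j+1)/\delta\big)$.
4. If the infimum and the supremum of the surviving means differ by at most $2\varepsilon$, output their midpoint. If no law survives, output $0$. Otherwise continue.

The survival of $Q$ is a Borel condition on the data and $Q$. The infimum and the supremum in step 4 are therefore universally measurable, by the projection theorem.

**Lemma 2.2.** *On each $P\in\mathcal Y$, the probability that Algorithm 2.1 stops with an error exceeding $\varepsilon$ is at most $\delta/2$.*

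*Proof.* Such an error requires that $P$ itself is rejected in some stage. Condition on the first sample of stage $j$ and put $x=P\frac{1+g_P}2$. Then
$$\mathbb E\exp\big(n\Gamma(P_n',P,\tfrac{1+g_P}2)\big)=(xe^{1-x})^n\le1 .$$
By Markov's inequality, $P$ is rejected with probability at most $\delta/(2j(j+1))$. Sum over $j$. ∎

### 2.2 Some combinatorial results

The *VC dimension* of a family of functions means that of the subgraphs $\{(y,t):t<f(y)\}$. It does not increase under composition with a fixed nondecreasing map.

**Lemma 2.3.** *There is an integer $M\ge3$, equal to $d+3$ in case (G) and depending only on $p_1,\dots,p_d$ in case (C), such that:*

*(a) $\mathcal F$ has VC dimension at most $M$.*

*(b) For any $y_1,\dots,y_M\in\mathbb R$ there is an index $i$ such that $|f(y_i)|\le M\max_{j\ne i}|f(y_j)|$ for all $f\in\mathcal F$.*

*Proof.* In case (G), part (a) is [VW96, Lemma 2.6.15]. Moreover, $d+3$ point evaluations on $\mathcal F$ satisfy a nontrivial linear relation. An index whose coefficient has the largest modulus gives (b).

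Consider case (C). The subgraphs form a family definable in the real exponential field. This structure is o-minimal [Wi96], and definable families in o-minimal structures have finite VC dimension [La92]. This proves (a).

For (b) we may assume that the points are distinct. Put $s=d+2$ and $r=2s^2+1$. The number $R$ below is large and depends only on the exponents.

*Step 1: a lacunary subset.* Start with $4^k$ points. Bisect their convex hull, keep a closed half containing at least half of them, and record the discarded endpoint. Do this $2k$ times, and let $x_0$ be a remaining point. Up to reflection, at least $k$ right endpoints $z_1>\dots>z_k>x_0$ were recorded, and $z_i-x_0\ge2(z_{i+1}-x_0)$.

The family $\mathcal F$ is invariant under affine changes of variable. For large $M$ we may therefore assume, after thinning, that the given points include
$$0=x_0<x_1<\dots<x_r,\qquad x_{j+1}\ge Rx_j .$$
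We show that $|f(x_1)|\le C\max_{j\ne1}|f(x_j)|$ for all $f\in\mathcal F$, with $C$ depending only on the exponents. If the right side is finite, the interval $B$ contains all the $x_j$. So we may take $f\in V_m$ and, after a dilation, $m\in\{0,\pm1\}$.

*Step 2: a dominant term.* Let $u_i$ be at most $s$ functions with $\frac12y^{\alpha_i}\le u_i(y)\le2y^{\alpha_i}$ on a set $I\subset(0,\infty)$, where the $\alpha_i\ge0$ are distinct. For $f=\sum c_iu_i$, the function $f^\#(y):=\max_i|c_i|y^{\alpha_i}$ is nondecreasing.

For large $R$, the quotient of two given nonzero terms $|c_i|y^{\alpha_i}$ lies in $[1/(8s),8s]$ at no more than one $x_j$. Hence among any $s^2$ points $x_j\in I$ there is one where the largest term exceeds each other term by the factor $8s$. At that point
$$f^\#(x_j)\le4|f(x_j)|.\tag{6}$$

For $m=\pm1$ the functions in $V_m$ are analytic near $0$. Their restrictions to $[0,\frac12]$ have a basis $u_i(y)=y^{\alpha_i}(1+O(y))$ with distinct integers $\alpha_i\ge0$. So the hypothesis above holds on some interval $(0,\eta]$.

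For $|m|\le1$ the hypothesis also holds on some $[T,\infty)$, $T\ge2$, with $u_i=(y-m)^{\alpha_i}$. Here the $\alpha_i$ are the distinct finite numbers among $0,1,p_1,\dots,p_d$. We require $R\ge T/\eta$.

*Step 3: conclusion.* Suppose that $m=\pm1$ and $x_{s^2+1}\le\eta$. Choose $2\le j\le s^2+1$ satisfying (6). Then $|f(x_1)|\le2sf^\#(x_1)\le8s|f(x_j)|$.

Otherwise $x_j\ge T$ for all $j\ge s^2+2$; if $m=0$, a further dilation achieves this. Write $f(y)=\sum c_i(y-m)^{\alpha_i}$ for $y\ge m$, and choose $j\ge s^2+2$ satisfying (6). The function $\tilde f(y):=\sum c_i|y-m|^{\alpha_i}$ obeys $|\tilde f|\le C|f(x_j)|$ on $[0,x_j]$. The difference $f-\tilde f$ is a multiple of $(m-y)_+$, so its modulus is nonincreasing. Thus
$$|f(x_1)|\le|\tilde f(x_1)|+|f(0)-\tilde f(0)|\le|f(x_0)|+2C|f(x_j)|.\qquad∎$$

Property (b) forces all test functions to take their exceptionally large values on one common small set.

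**Lemma 2.4.** *For every law $P$ and $u>0$ there is a Borel set $T(u)$ with $P(T(u))\le M^2u$ such that, for all $k=f-1$ with $f\in\mathcal F_0$ and all $t\ge0$,*
$$P(|k|>t)\le u\quad\Longrightarrow\quad\{|k|>Mt\}\subset T(u).$$

*Proof.* Let $t_k\in[0,\infty]$ be minimal with $P(|k|>t_k)\le u$, and put $T(u):=\bigcup_k\{|k|>Mt_k\}$.

Suppose that $P(T(u))>M^2u$. Draw $y_1,\dots,y_M$ independently from $P(\cdot\mid T(u))$. Let $k_i$ be the first function, in a fixed enumeration, with $|k_i(y_i)|>Mt_{k_i}$. For $j\ne i$, the event $|k_i(y_j)|>t_{k_i}$ has probability less than $M^{-2}$. With positive probability none of these events occurs, which contradicts Lemma 2.3(b). ∎

### 2.3 Estimating the scores

We use the following maximal inequality. It is [CCK14, Corollary 5.1] combined with the covering bound [VW96, Theorem 2.6.7]; see also [GK06]. In [CCK14], take $\sigma^2=\min\{r,1\}$ and the envelope $\max\{E,\sigma\}$.

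**Proposition 2.5.** *Let $\mathcal H$ be a countable family of measurable functions of VC dimension at most $M$. Suppose that $|\zeta|\le E\le1$ and $P\zeta^2\le r$ for all $\zeta\in\mathcal H$, and that $PE^2\le\Lambda r$ with $\Lambda\ge e$. Then, with an absolute constant $C_0$,*
$$\mathbb E\sup_{\zeta\in\mathcal H}|(P_n-P)\zeta|\le C_0\Big(\sqrt{\frac{rM\log\Lambda}n}+\frac{M\log\Lambda}n\Big).$$

**Lemma 2.6.** *Let $r_n:=C_1M(L\log M+\log\log(en))/n$ with a suitable absolute constant $C_1$. For every law $P$, with probability at least $7/8$, all $g\in\mathcal G$ satisfy*
$$\max\Big\{\big|(P_n-P)\log g\big|,\ \big|(P_n-P)\log\tfrac{1+g}2\big|\Big\}\le\tfrac12Pw(g)+r_n .$$

*Proof. Step 1: a ratio bound.* Consider a countable family of functions $|\zeta_i|\le1$ of VC dimension at most $M$, with finite weights $W_i\ge P\zeta_i^2$. Assume that $E_r:=\sup\{|\zeta_i|:W_i\le r\}$ satisfies $PE_r^2\le\Lambda r$ for all $r\ge1/n$, where $\Lambda\ge e$. Put $\gamma=1/1500$ and $r_0=C_2M\log\Lambda/n$. For a large absolute constant $C_2$, with probability at least $31/32$,
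$$|(P_n-P)\zeta_i|\le\gamma(W_i+r_0)\quad\text{for all }i.\tag{7}$$
Indeed, if (7) fails, then for some $l\ge0$ the supremum of $|(P_n-P)\zeta_i|$ over $W_i\le2^lr_0$ exceeds $\gamma2^{l-1}r_0$. By Proposition 2.5 and Markov's inequality, this has probability at most $4C_02^{-l/2}/(\gamma\sqrt{C_2})$. Sum over $l$.

*Step 2: decomposition.* For $g=G\circ f$ put $k=f-1$ and $\ell=\log g\in[-L,L]$. The definition of $G$ gives
$$\min\{\log(1+|k|),L\}\le|\ell|\le2|k|,\qquad\{|\ell|>s\}\subset\{|k|>e^s/4\}\quad(s\ge1).\tag{8}$$
The two functions in the lemma are $\varphi(\ell)$ with $\varphi(x)=x$ and $\varphi(x)=\log\frac{1+e^x}2$. In both cases $\varphi(0)=0$ and $0\le\varphi'\le1$. With $\bar\ell$ the truncation of $\ell$ to $[-1,1]$,
$$\varphi(\ell)=\varphi(\bar\ell)+\int_1^L\big(\varphi'(s)\mathbf 1_{\{\ell>s\}}-\varphi'(-s)\mathbf 1_{\{\ell<-s\}}\big)\,ds.\tag{9}$$
We apply (7) to four families: $\varphi(\bar\ell)$ for either $\varphi$, the functions $\mathbf 1_{\{\ell>s\}}$, and the functions $-\mathbf 1_{\{\ell<-s\}}$, with rational $s\in[1,L)$. Since $\mathcal F$ is closed under adding constants, each family arises from a subset of $\mathcal F$ by one nondecreasing map.

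*Step 3: the bounded part.* For $\varphi(\bar\ell)$ take the weight $W=P\min\{4k^2,1\}$. If $W\le r$ and $0<x<1$, then $P(|k|>x/(2M))\le M^2r/x^2$. By (8) and Lemma 2.4, $P(E_r>x)\le M^4r/x^2$. For $1/n\le r\le1$ it follows that
$$PE_r^2\le r+\int_{\sqrt r}^1\frac{2M^4r}x\,dx\le M^4\log(en)\,r .$$
For $r>1$ the final bound is trivial. So we can take $\Lambda=M^4\log(en)$.

*Step 4: the indicators.* Take the weights
$$W_s=P(|\ell|>s)+M^{-3}P\big(|k|>e^s/(4M)\big).$$
If $W_s\le r$, then $\{|\ell|>s\}\subset T(M^3r)$ by (8) and Lemma 2.4. So we can take $\Lambda=M^5$. By right-continuity, (7) extends from rational $s$ to all $s\in[1,L)$.

*Step 5: summation.* By (9), with probability at least $7/8$,
$$|(P_n-P)\varphi(\ell)|\le\gamma\Big(W+2\int_1^LW_s\,ds\Big)+r_n .$$
Let $v=\min\{\ell^2,|\ell|\}$. From (8) we get $\min\{k^2,1\}\le4\min\{\ell^2,1\}$, hence $W\le16Pv$. Further, $\int_1^L\mathbf 1_{\{|\ell|>s\}}ds\le v$, and
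$$\int_1^L\mathbf 1_{\{|k|>e^s/(4M)\}}\,ds\le\mathbf 1_{\{|k|>1/(2M)\}}\big(\log(4M)+|\ell|\big)\le16M^2\min\{\ell^2,1\}\big(\log(4M)+|\ell|\big)\le32M^3v .$$
Thus $W+2\int_1^LW_s\,ds\le82Pv$. Finally $w(g)=\log\cosh(\ell/2)\ge v/9$, and $82\cdot9\gamma<1/2$. ∎

### 2.4 A duality result

For $P,Q\in\mathcal Y$ let
$$\Delta(Q):=\inf\{h(P,Q'):\ Q'\in\mathcal Y,\ \mu(Q')=\mu(Q)\}.$$

**Lemma 2.7.** $\displaystyle\sup_{g\in\mathcal G}\big(\Gamma(P,Q,g)-Pw(g)\big)\ge\tfrac12L\,\Delta(Q).$

*Proof.* In case (G) put $V=\mathcal F$ and $B=\mathbb R$. In case (C) put $V=V_{\mu(Q)}$. Take $B=\{y:|y-\mu(Q)|\le\theta_i(Q)\}$ if some $p_i=\infty$, and $B=\mathbb R$ otherwise.

If a law $Q'$ on $B$ has $Q'f=Qf$ for all $f\in V$, then $\theta((1-\beta)Q'+\beta Q)=\theta(Q)$ for $0<\beta\le1$. These mixtures lie in $\mathcal Y$. Letting $\beta\to0$ and using the convexity of $h(P,\cdot)$, we get
$$h(P,Q')\ge\Delta(Q).\tag{10}$$

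Let $\nu=P+Q$ and $a=dP/d\nu$. Let $\overline{\mathcal F}$ be the closure of $\mathcal F_0$ under convergence in $\nu$-measure of $[-\infty,\infty]$-valued functions. By bounded convergence, the supremum in the lemma does not change if we allow all $g=G\circ f$ with $f\in\overline{\mathcal F}$. We have
$$Q(B)=1,\qquad f_B\in\overline{\mathcal F}\ \text{ for all }f\in V.\tag{11}$$

*Step 1: facial reduction* (cf. [BW81]). Call $b\ge0$ *admissible* if it vanishes off $B$ and $\int|f|b\,d\nu<\infty$ for all $f\in V$. The functionals $z_b:f\mapsto\int fb\,d\nu$ form a convex cone $Z\subset V^*$. It contains $z_0:f\mapsto Qf$.

Suppose that $z_0$ is not in the relative interior of $Z$. A proper supporting hyperplane gives $f_1\in V$ such that $Qf_1=0$ and $f_1\ge0$ $\nu$-a.e. on $B$, while $f_1$ is not a.e. zero on $B$. Replace $B$ by $B'=B\cap\{f_1=0\}$. This preserves (10). It also preserves (11), since $(f+tf_1)_B\to f_{B'}$ a.e. as $t\to\infty$.

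Each replacement lowers the dimension of $V$ modulo the functions vanishing a.e. on $B$. After finitely many replacements, $z_0$ lies in the relative interior of $Z$.

*Step 2: a multiplier.* The function
$$F(z):=\inf\Big\{\int\big((1-\lambda)a+\lambda b-a^{1-\lambda}b^\lambda\big)d\nu:\ b\text{ admissible},\ z_b=z\Big\}$$
is finite, nonnegative and convex on $Z$. Since $1\in V$, (10) gives $F(z_0)\ge\Delta(Q)$.

A finite convex function has a subgradient at each relative interior point of its domain. Write a subgradient at $z_0$ as $\lambda(1-f)$ with $f\in V$. Then every admissible $b$ satisfies
$$\int\big((1-\lambda)a+\lambda fb-a^{1-\lambda}b^\lambda\big)d\nu\ge\Delta(Q)+\lambda(Qf-1).\tag{12}$$
Let $B_t\uparrow B$ be the subset of $B$ on which a fixed basis of $V$ is bounded by $t$. Large multiples of the indicator of $B_t\cap\{f<0\}$ in (12) show that $f\ge0$ a.e. on $B$.

For $\beta>0$, take $b=a/(f+\beta)$ on $B_t\cap\{0\le f\le1/\delta\}$ and $b=0$ elsewhere. On that set the integrand in (12) is at most $a(1-(f+\beta)^{-\lambda})\le\lambda a\log(f+\beta)$. Elsewhere it is at most $a=\lambda La$. Letting $t\to\infty$ and then $\beta\downarrow0$ yields
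$$P\min\{\log f_B,L\}+1-Qf\ge L\Delta(Q).\tag{13}$$

*Step 3: the test function.* Let $g=G\circ\frac{1+f_B}2$, which is allowed by (11). Then $2g-1=\min\{f_B,2/\delta-1\}$ a.e. Since $g$ lies between $1$ and $2g-1$, we have $w(2g-1)\ge w(g)$. Hence, $P$-a.e.,
$$\log g=\tfrac12\log(2g-1)+w(2g-1)\ge\tfrac12\min\{\log f_B,L\}+w(g).$$
Also $1-Qg\ge\frac12(1-Qf)$. The claim now follows from (13). ∎

### 2.5 Bounds for the cost

**Theorem 2.8.** *Let $\mathcal Y$ be a moment class, $\varepsilon>0$ and $\delta\le1/20$. Suppose that $1\le N(P)<\infty$ for all $P\in\mathcal Y$. Then Algorithm 2.1 is $(\varepsilon,\delta/2)$-approximating on $\mathcal Y$. With $M$ from Lemma 2.3 and an absolute constant $C$,*
$$\bar n(A,P)\le C\,M\Big(\log M+\frac{\log\log(eN(P))}L\Big)N(P)\qquad\text{for all }P\in\mathcal Y .$$

*Proof.* Write $N=N(P)$ and consider stage $j$, with $n=2^j$. With probability at least $3/4$, both samples satisfy Lemma 2.6. On this event, (5) and Lemma 2.7 give, for all $Q\in\mathcal Y$ simultaneously,
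$$\begin{aligned}
\Gamma\big(P_n',Q,\tfrac{1+g_Q}2\big)&\ge\tfrac12\big(\Gamma(P,Q,g_Q)+Pw(g_Q)\big)-r_n\\
&\ge\tfrac12\Gamma(P_n,Q,g_Q)-\tfrac32r_n\\
&\ge\tfrac12\sup_{g\in\mathcal G}\big(\Gamma(P,Q,g)-Pw(g)\big)-2r_n-\tfrac1{2n}\\
&\ge\tfrac14L\Delta(Q)-2r_n-\tfrac1{2n}.
\end{aligned}$$
Note that $\log(2j(j+1))=O(1+\log\log(en))$. So every $Q$ with $\Delta(Q)\ge1/N$ is rejected, provided that
$$\frac nN\ge C_3M\Big(\log M+\frac{\log\log(en)}L\Big)\tag{14}$$
with an absolute constant $C_3$. By (2), two laws with $\Delta<1/N$ have means at most $2\varepsilon$ apart. The algorithm therefore stops.

For $x=n/N\ge1$ we have $\log\log(en)\le\log\log(eN)+\log\log(ex)$. Also $C_3M\log\log(ex)\le x/2$ once $x$ exceeds a large absolute multiple of $M\log M$. Hence (14) holds for all
$$n\ge n_0:=C_4M\big(\log M+\log\log(eN)/L\big)N .$$
Let $j_0$ be the first stage with $2^{j_0}\ge n_0$. Since the stages use fresh samples,
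$$\bar n(A,P)\le\sum_{j\le j_0}2^{j+1}+\sum_{i\ge1}4^{-i}\,2^{j_0+i+1}\le12n_0 .$$
In particular the algorithm stops almost surely, and Lemma 2.2 completes the proof. ∎

To evaluate $N(P)$, let $H^2=\int(\sqrt a-\sqrt b)^2d\nu$ and let $d_{TV}$ be the total variation distance. Since $\lambda\le\frac12$, we have $\min\{a,b\}\le a^{1-\lambda}b^\lambda\le(1-2\lambda)a+2\lambda\sqrt{ab}$. Therefore
$$\lambda\,d_{TV}^2\le\lambda H^2\le h\le d_{TV}.\tag{15}$$

**Corollary 2.9.** *Let $1\le p<q\le\infty$, $K\ge1$, $\varepsilon>0$ and $\delta\le1/20$. For $Y\sim P\in\mathcal Y_{p,q,K}$ write $\rho_s=\|Y-\mathbb EY\|_s$. Put $r=\min\{q,2\}$, and let $q',r'$ be the conjugate exponents.*

*(a) We have*
$$N(P)\le L\max\Big\{4(6K)^{pq/(q-p)},\ \Big(\frac{192K\rho_p}\varepsilon\Big)^{q'},\ \Big(\frac{6\rho_r}\varepsilon\Big)^{r'}\Big\}.$$

*(b) If $q<\infty$, $Y$ is bounded and $\rho_q=K\rho_p>0$, then $N(P)\le C(1+\varepsilon^{-2})L$, where $C$ depends only on $P,p,q$.*

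*(c) Some $(\varepsilon,\delta)$-approximating algorithm on $\mathcal Y_{p,q,K}$ satisfies both (4) and (1), the latter with $2C_q$ in place of $C_q$.*

*Proof.* Assume $\mu(P)=0$. Let $Y'\sim Q$ be in the cone, with $H^2(P,Q)\le u$.

(a) The set $E=\{b>4a\}$ has $Q(E)\le4u$. Hölder's inequality and the cone condition give
$$\|Y'\|_p\le4\rho_p+(4u)^{1/p-1/q}\|Y'\|_q,\qquad\|Y'\|_q\le3K\|Y'\|_p .$$
So $\|Y'\|_q\le24K\rho_p$ if $4u\le(6K)^{-pq/(q-p)}$.

Off $E$ we have $|b-a|\le3a$ and $(b-a)^2\le9a(\sqrt a-\sqrt b)^2$. Split $\mu(Q)=\int y(b-a)\,d\nu$ along $E$ and apply Hölder's inequality to both parts:
$$|\mu(Q)|\le96K\rho_p\,u^{1/q'}+3\rho_r\,u^{1/r'} .$$
If $1/u$ is the maximum in (a), this is at most $\varepsilon$. Now use (15) and (2).

(b) Scale so that $|Y|\le1$. Then $Q(|y|>1)\le u$. Put
$$t=Q\big[|y|^q\mathbf 1_{\{|y|>1\}}\big],\qquad\beta=\sqrt u+t^{1/q}u^{1-1/q}+t^{p/q}u^{1-p/q}.$$
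For small $u$, both are bounded, by the proof of (a).

Use (15) on $[-1,1]$ and Hölder's inequality outside. This gives $|\mu(Q)|\le C\beta$ and $\|Y'\|_p\le\rho_p+C\beta$. The cone condition then yields $\|Y'\|_q^q\le\rho_q^q+C\beta$. On the other hand, $\|Y'\|_q^q\ge\rho_q^q-2\sqrt u+t$. Hence $t\le C\beta$.

By Young's inequality, $\beta\le\sqrt u+\gamma t+C_\gamma u$ for every $\gamma>0$. Choosing $\gamma$ small gives $\beta\le C\sqrt u$. Thus $|\mu(Q)|\le C\sqrt u$ for small $u$, which implies (b).

(c) Run Algorithm 2.1 and the algorithm of [KNR19] at level $\delta/2$ on the same sample sequence, and return the first output. The failure probability is at most $\delta$, and the cost is at most that of either algorithm. Theorem 2.8 and Theorem 3.2 below give (4).

The paper [KNR19] assumes $K>1$. For $K=1$, use its algorithm for a slightly larger cone. The strict inequality $\log(2/\delta)<2L$ absorbs the difference. ∎

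**Remark 2.10.** In Theorems 2.8 and 3.2, the target $\mu$ may be replaced by any real Borel function of $\theta$. The proofs use only that the target is determined by $\theta$. This covers the approximation of central norms. Through $\log\mu$, it also covers positive means with a relative error.

## 3 Lower bounds

### 3.1 The cost of a single input, and solvability

Here $\mathcal Y$ may be any class of integrable laws. We write $\tau$ for the stopping time and $\mathbb P_Q$ for probabilities under the input $Q$.

**Lemma 3.1.** *Let $\delta\le1/20$ and $n\in\mathbb N_0$. Suppose that $\mathbb P_P(\tau\le n)\ge3/4$, and that $\mathbb P_Q(\tau\le n,\ |A-\mu(Q)|>\varepsilon)\le\delta$ for all $Q\in\mathcal Y$. Then $n\ge2N(P)/35$.*

*Proof.* Take $Q_1,Q_2$ as in (2) and put $t=\max_ih(P,Q_i)$. No output is correct for both laws. So one of the events $E_i=\{\tau\le n,\ |A-\mu(Q_i)|>\varepsilon\}$ has $x:=\mathbb P_P(E_i)\ge3/8$.

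Apply Hölder's inequality on $E_i$ and on its complement, for the joint law of $n$ samples and the auxiliary randomness. Since $\delta^\lambda=1/e$,
$$1-nt\le(1-h(P,Q_i))^n\le x^{1-\lambda}\delta^\lambda+(1-x)^{1-\lambda}\le1-x\Big(1-\lambda-\frac{(8/3)^\lambda}e\Big).$$
For $\lambda\le1/\log20$ the last bracket exceeds $0.155$. Hence $nt\ge2/35$. ∎

**Theorem 3.2.** *Let $\delta\le1/20$, and let $A$ be $(\varepsilon,\delta)$-approximating on $\mathcal Y$. Then every $P\in\mathcal Y$ has $N(P)<\infty$ and $\bar n(A,P)\ge N(P)/70$.*

*Proof.* Since $A$ stops almost surely, Lemma 3.1 applies with some finite $n$. If the cost is finite, Markov's inequality allows $n=\lfloor4\bar n(A,P)\rfloor$. ∎

Together with Theorem 2.8, this proves (3).

**Corollary 3.3.** *A moment class is solvable if and only if $\mu$ is continuous on it in total variation. It is then solvable with finite expected cost on every input.*

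*Proof.* By (15), continuity at $P$ is equivalent to the finiteness of $N(P)$ for all $\varepsilon>0$. Apply Theorems 2.8 and 3.2. For failure probabilities above $1/20$, use the algorithm for $1/20$. ∎

### 3.2 Necessity of the iterated logarithm

**Theorem 3.4.** *There is an absolute constant $c>0$ with the following property. Let $1\le p<q<\infty$, $\delta\le1/20$ and $D\ge1$. Then there are $K\in(1,2)$ and $\varepsilon>0$ such that every $(\varepsilon,\delta)$-approximating algorithm $A$ on $\mathcal Y_{p,q,K}$ has an input $P$ in this cone with*
$$\bar n(A,P)\ge\max\Big\{D,\ c\,\frac{\log\log(n^*(P)+3)}L\Big\}\,n^*(P).$$

*Proof.* Fix a large integer $J$, and then take $\varepsilon$ small. The symbols $O$ and $o$ refer to $\varepsilon\to0$ with $p,q,J$ fixed.

*Step 1: the inputs.* Let $R_{s,t}$ be the law of $\sigma(1+\varepsilon\xi)$, where $\sigma\in\{\pm1\}$ and $\xi\in\{0,1\}$ are independent with $\mathbb E\sigma=s$ and $\mathbb E\xi=t$. Put
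$$Q_\pm=R_{\pm\varepsilon,1/4},\qquad P_\infty=R_{0,1/4},\qquad P_j=R_{0,t_j},\quad t_j=\tfrac14+2^{-j-2}\quad(1\le j\le J).$$
The means of $Q_+$ and $Q_-$ differ by more than $2\varepsilon$. Let $K$ be their common ratio of the central $L_q$-norm to the central $L_p$-norm.

The function $\chi(x)=x^q-1-\frac qp(x^p-1)$ is positive for $0\le x\ne1$. Near $1$ it is asymptotic to $\kappa(x-1)^2$, with $\kappa=q(q-p)/2$. It also satisfies
$$|x-1|\le C_{p,q}\big(\chi(x)+\sqrt{\chi(x)}\big)\qquad(x\ge0).\tag{16}$$
A law $Q$ with mean $m$ and central $L_p$-norm $\rho>0$ lies in the cone exactly when
$$Q\chi(|y-m|/\rho)\le K^q-1 .\tag{17}$$

For $Q_+$ equality holds in (17), and $|y-m|/\rho=1+\varepsilon(\xi-\frac14-\sigma)+O(\varepsilon^2)$. Hence
$$K^q-1=\kappa\varepsilon^2\big(\tfrac{19}{16}+o(1)\big).$$
For $P_j$, the left side of (17) equals $\kappa\varepsilon^2(v_j+o(1))$, where $v_j=t_j(1-t_j)\le\frac14$. So $P_j$ lies in the cone. With $\gamma_j:=2^{-j-5}$ we have $v_j\ge\frac3{16}+2\gamma_j$. Each of the four atoms of $P_j$ has mass at least $1/8$.

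*Step 2: if $Q$ is in the cone and $Q\ge(1-\gamma_j)P_j$, then $|\mu(Q)|\le\varepsilon$.* The following estimates are uniform in $Q$. By (16) and (17),
$$Q\big|\,|y-m|/\rho-1\big|=O(\varepsilon).$$
Thus $|y-m|/\rho=1+O(\varepsilon)$ at the four atoms. Since $Q(y-m)=0$, we also get $Q(y\ge m)=\frac12+O(\varepsilon)$.

The atoms carry $Q$-mass at least $63/64$, so they cannot all lie on one side of $m$. The two outer atoms now give $\rho=1+O(\varepsilon)$ and $m=O(\varepsilon)$.

Under $P_j$, therefore, $|y-m|=1+\varepsilon\xi-\sigma m$, which has variance $\varepsilon^2v_j+m^2$. By (17),
$$(1-\gamma_j)\big(v_j+m^2/\varepsilon^2\big)\le\tfrac{19}{16}+o(1).$$
If $|m|>\varepsilon$, the left side is at least $\frac{19}{16}+\gamma_j/2$. This is impossible for small $\varepsilon$.

*Step 3: $n^*(P_j)\le C4^jL$ with an absolute constant $C$.* In round $k=1,2,\dots$ draw $\lceil256\gamma_j^{-2}(L+k)\rceil$ fresh samples. Output $0$ if each atom of $P_j$ has relative frequency at least $1-\gamma_j/2$ times its $P_j$-mass. Otherwise feed one more fresh sample to Algorithm 2.1, and return its output if it stops. This procedure stops almost surely on the cone.

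Suppose that $|\mu(Q)|>\varepsilon$. By Step 2, the $Q$-mass of some atom is at least $\gamma_j/16$ below its threshold. By Hoeffding's inequality, the frequency test of round $k$ passes with probability at most $e^{-2(L+k)}$. These probabilities sum to less than $\delta/2$, so the procedure is $(\varepsilon,\delta)$-approximating.

Under $P_j$, the test of round $k$ fails with probability at most $4e^{-2(L+k)}\le\frac12$. This gives the cost bound.

*Step 4: no algorithm is fast on all the $P_j$.* We follow Farrell's argument in the counting form of [CL15]. Let $n=\lceil4^J\log J\rceil$. For small $\varepsilon$, we have $d_{TV}(P_\infty^n,Q_\pm^n)\le1/80$. No output is correct for both $Q_+$ and $Q_-$, so
$$\mathbb P_{P_\infty}(\tau\le n)\le2\big(\delta+\tfrac1{80}\big)\le\tfrac18 .$$
Bounding the Kullback–Leibler divergence by the $\chi^2$-divergence gives $\mathrm{KL}(P_j,P_\infty)\le4^{-j}/3$. Pinsker's inequality then yields $\mathbb P_{P_j}(\tau\le4^j/12)\le1/4$.

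Suppose that $\bar n(A,P_j)\le\frac184^j\log J$ for all $j\le J$. By Markov's inequality, the events
$$E_j=\{4^j/12<\tau\le\tfrac124^j\log J\}$$
have $\mathbb P_{P_j}(E_j)\ge\frac12$. The data processing inequality gives
$$\tfrac12\log\frac1{\mathbb P_{P_\infty}(E_j)}-\log2\le\tfrac16\log J,\qquad\text{so}\qquad\mathbb P_{P_\infty}(E_j)\ge\tfrac14J^{-1/3}.$$
At most $1+\log_4(6\log J)$ of the $E_j$ can occur together. Hence $\frac14J^{2/3}\le1+\log_4(6\log J)$, which is false for large $J$.

By Step 3, some $j$ therefore has $\bar n(A,P_j)\ge\frac{\log J}{8CL}\,n^*(P_j)$. For large $J$ this factor exceeds $D$, and $\log\log(n^*(P_j)+3)\le2\log J$. ∎

### 3.3 General randomized integration methods

A general randomized algorithm, as defined in [KNR19], evaluates the integrand at nodes that it chooses adaptively.

**Corollary 3.5.** *Let $\delta\le1/20$. Let $A$ be a general randomized algorithm that is $(\varepsilon,\delta)$-approximating for $\int_0^1f$ on all Borel functions $f$ on $[0,1)$ whose law under Lebesgue measure lies in $\mathcal Y$. Then, for each $P\in\mathcal Y$,*
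$$\sup\{\bar n(A,f):\ f\text{ has law }P\}\ge N(P)/70 .$$

*Proof.* Assume that the supremum $\bar n$ is finite, and put $n=\lfloor4\bar n\rfloor$. For $Q\in\mathcal Y$ with quantile function $F^{-1}$, let
$$f_k(x)=F^{-1}\big((kx+U_{\lfloor kx\rfloor})\bmod1\big),$$
where $U_0,\dots,U_{k-1}$ are independent and uniform on $[0,1)$, and $F^{-1}(0):=0$. Every realization of $f_k$ has law $Q$.

Compare the run of $A$ on $f_k$ with an ideal run, in which each new node receives a fresh sample from $Q$ and each repeated node its earlier value. The two runs can be coupled to agree until two distinct nodes fall into the same cell $[i/k,(i+1)/k)$. In the ideal run, the probability that this happens within $n$ steps tends to $0$ as $k\to\infty$.

The ideal run uses only i.i.d. samples. It inherits the error hypothesis of Lemma 3.1 from the correctness of $A$, and the stopping hypothesis from Markov's inequality. The lemma gives the claim. ∎
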